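\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathtools,algpseudocode}
\usepackage{bookmark}

\newtheorem{Theorem}{{\bf Theorem}}[section]
\newtheorem{Algorithm}[Theorem]{{\bf Algorithm}}
\newtheorem{Proposition}[Theorem]{{\bf Proposition}}
\newtheorem{Definition}[Theorem]{{\bf Definition}}

\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\frg}{\mathfrak{g}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[A structure-preserving Eberlein-type method]{Global convergence of a structure-preserving Eberlein-type method}
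\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Eberlein method need not separate eigenvalues with equal real parts, and for real or structured matrices such eigenvalues are forced by symmetry. We construct a deterministic variant with a matrix shift and thresholds. It works in real arithmetic and preserves any structure defined by a finite group of orthogonal symmetries, combined with transposition and change of sign. This covers real, Hamiltonian, skew-Hamiltonian, pseudosymmetric and complex symmetric matrices. We prove that in exact arithmetic, for every matrix $A$ with such a structure and every cyclic pivot strategy, the iterates converge to a permuted direct sum of normal blocks of bounded order, and the spectral projectors of $A$ are recovered in the limit. The eigenvalues are obtained within $\varepsilon\|A\|_F$ after $O(n^6\log(n/\varepsilon))$ well-conditioned elementary transformations, regardless of the eigenvalue gaps and the Jordan structure. For diagonalizable matrices, multiple eigenvalues included, the convergence is ultimately quadratic and the accumulated transformations converge as well.
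\end{abstract}

\maketitle

\section{Introduction}

Jacobi-type methods solve an eigenvalue problem by similarity transformations that act on a few rows and columns at a time. Such transformations are easily made compatible with a matrix structure. Methods of this kind have been designed for real matrices~\cite{EB68,Ves79,VW79}, complex symmetric matrices~\cite{Eber71}, Hamiltonian matrices~\cite{BGF97,Byers90} and indefinite Hermitian pencils~\cite{Mehl04}. The basic diagonalization process for non-normal matrices is the norm-reducing method of Eberlein~\cite{Eber62}. It generates the sequence
\begin{equation}\label{process}
A^{(k+1)}=T_k^{-1}A^{(k)}T_k,\quad k\geq0,\qquad A^{(0)}=A.
\end{equation}
Plane rotations, which perform Jacobi steps on the Hermitian part of $A^{(k)}$, alternate with non-unitary shears, which reduce its Frobenius norm.

The global theory of this method was developed by Veseli\'c~\cite{Ves76}, Hari~\cite{Hari82}, and Pupovci and Hari~\cite{PH}. Begovi\'c Kova\v{c} and Perkovi\'c~\cite{BP22}, whose paper is our starting point, treated the generalized serial pivot strategies. They showed that the iterates approach the set of normal matrices, that their Hermitian parts converge to a diagonal matrix, and that the entries coupling different real parts tend to zero. A block version is studied in~\cite{BP25}. In these results, eigenvalues with a common real part remain in one unreduced block. If the spectrum is purely imaginary, as for a stable linear Hamiltonian system, that block is the whole matrix. Multiplication by a generic complex scalar separates the real parts (cf.~\cite{BP25}), but it destroys the real, Hamiltonian or pseudosymmetric structure.

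Other Jacobi-type methods for non-normal matrices are known to converge quadratically near a solution, under suitable assumptions~\cite{BMP26,Mehl08,Ruhe68,Ves79,VW79}. Global results for structured problems typically assume normality or definiteness~\cite{FMM01,KHH04,Paar71,Ves93}, or they give only stationary points of an objective function~\cite{Beg20}. For unstructured complex matrices there are eigensolvers with strong complexity bounds, which rest on controlling the eigenvector condition number by a perturbation; see~\cite{BGS21,Col26}. We do not know of a structure-preserving Jacobi-type method that has been proved to converge for all real Hamiltonian matrices, or for all pseudosymmetric matrices.

Here we give one method for all of these structures, which we call the shifted Eberlein method. It is analyzed in exact arithmetic and, as is usual for block Jacobi methods, subproblems of bounded order are solved exactly. The pivot strategy can be any cyclic one, with some steps skipped by a threshold rule. The main results are Theorems~\ref{tm:global} and~\ref{tm:limit}. For every matrix with a structure from Definition~\ref{def:structure}, the iterates keep the structure and converge to a normal matrix that is a permuted direct sum of small blocks. The blocks have order at most two for real and pseudosymmetric matrices, and at most four for Hamiltonian and skew-Hamiltonian matrices. For complex symmetric matrices the limit is diagonal. The eigenvalues are found within $\varepsilon\|A\|_F$ after $O(n^6\log(n/\varepsilon))$ transformations, where the constant is absolute. Defective matrices are included. If $A$ is diagonalizable, the convergence is ultimately quadratic.

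The method carries along a normal block diagonal matrix $D$, the shift. Rotations and shears decrease a single function, built from $\|A^{(k)}-D\|_F$ and the departure from normality. When they stop making progress, the iterate is almost normal on the scale of $\|A^{(k)}-D\|_F$, however small that scale is compared with $\|A\|_F$. Structured rotations then produce a much better shift. Several ingredients are classical. Rotations that reduce the distance to a diagonal matrix are used in~\cite{GH59,Ruhe68}, and thresholds go back to~\cite{PT57}. Diagonalizing the symmetric and the skew-symmetric part one after the other is a standard approach to normal matrices; see~\cite{BBM93,MA26}. Other borrowed arguments are credited where they are used.

Section~\ref{sec:structure} introduces the structures and Section~\ref{sec:method} defines the method. The global bound is proved in Section~\ref{sec:cvg}. Section~\ref{sec:asym} deals with the limits and with quadratic convergence. Section~\ref{sec:examples} discusses the standard examples and the scope of the results.

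\section{Structured matrices}\label{sec:structure}

Let $n\geq2$. Matrices are real unless stated otherwise, while eigenvalues and diagonalizability always refer to $\C$. We write $\|\cdot\|$ for the Frobenius norm, $\langle X,Y\rangle=\tr(X^*Y)$, $\cond(T)=\|T\|_2\|T^{-1}\|_2$, $[X,Y]=XY-YX$, and $C(X)=[X,X^T]$. We often use
\begin{equation}\label{eq:basic}
\|[X,Y]\|\leq2\|X\|\|Y\|,\qquad \|C(X)-C(Y)\|\leq2(\|X\|+\|Y\|)\|X-Y\|.
\end{equation}
For an index set $W\subseteq\{1,\ldots,n\}$, the corresponding coordinate subspace is $\R^W$. The matrix $X_W$ agrees with $X$ on $W\times W$ and is zero elsewhere.

\subsection{Structures}

\begin{Definition}\label{def:structure}
A \textup{structure} consists of a finite group $\Gamma$ of orthogonal $n\times n$ matrices and two homomorphisms $\alpha,\beta\colon\Gamma\to\{1,-1\}$. For $\gamma\in\Gamma$, let $\theta_\gamma(X)=\gamma X\gamma^T$ if $\beta(\gamma)=1$, and $\theta_\gamma(X)=\gamma X^T\gamma^T$ if $\beta(\gamma)=-1$. The structured matrices, the structure-preserving transformations, and their generators form the sets
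\begin{align*}
\calV&=\{A\mid\theta_\gamma(A)=\alpha(\gamma)A\text{ for all }\gamma\in\Gamma\},\\
\calG&=\{T\text{ nonsingular}\mid\theta_\gamma(T)=T^{\beta(\gamma)}\text{ for all }\gamma\in\Gamma\},\\
\frg&=\{X\mid\theta_\gamma(X)=\beta(\gamma)X\text{ for all }\gamma\in\Gamma\}.
\end{align*}
\end{Definition}

Each $\theta_\gamma$ is an isometry that commutes with transposition. It preserves or reverses the order of products according to $\beta(\gamma)$. Hence $\calV$ and $\frg$ are closed under transposition, $\calG$ is a group, and
\begin{equation}\label{eq:brackets}
[\calV,\calV]\subseteq\frg,\quad[\calV,\frg]\subseteq\calV,\quad\exp(\frg)\subseteq\calG,\quad T^{-1}\calV T=\calV\ \text{ for }T\in\calG.
\end{equation}
Every orthogonal matrix that commutes with $\Gamma$ lies in $\calG$. If $\R^W$ is invariant under $\Gamma$, then $X\mapsto X_W$ preserves $\calV$ and $\frg$.

Table~\ref{table} lists the main examples. There $\Sigma$ is an indefinite diagonal matrix of signs, $J=\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$, and $\Sigma_0=\diag(I,-I)$. In the last row $\R^n$ is identified with $\C^{n/2}$, so that $-J$ is multiplication by $\imath=\sqrt{-1}$ and $\Sigma_0$ is complex conjugation. Other complex structures, quaternion matrices and doubly structured matrices are obtained by adding generators. The number $s$ is defined below.

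\begin{table}[ht]
\centering\small
\begin{tabular}{llllc}
\hline
$\calV$ & generators of $\Gamma$ & $(\alpha,\beta)$ & $\calG$ & $s$\\
\hline
real & none & & nonsingular & 2\\
pseudosymmetric & $\Sigma$ & $(1,-1)$ & $T^T\Sigma T=\Sigma$ & 2\\
Hamiltonian & $J$ & $(-1,-1)$ & symplectic & 4\\
skew-Hamiltonian & $J$ & $(1,-1)$ & symplectic & 4\\
complex symmetric & $J$, $\Sigma_0$ & $(1,1)$, $(1,-1)$ & complex orthogonal & 2\\
\hline
\end{tabular}
\vspace{1ex}
\caption{Examples of structures.}\label{table}
\end{table}

\subsection{Blocks}

\begin{Definition}
A finite set $\calD\subset\calV$ of pairwise commuting normal matrices is \textup{admissible}. A subspace of $\R^n$ is \textup{$\calD$-invariant} if it is invariant under $\Gamma\cup\calD$. A minimal nonzero $\calD$-invariant subspace is \textup{$\calD$-irreducible}. The same terms apply to an index set $W$ when they apply to $\R^W$. The set $\calD$ is \textup{aligned} if $\{1,\ldots,n\}$ is a union of $\calD$-irreducible index sets.
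\end{Definition}

If $D$ is normal, then $D^T$ is a real polynomial in $D$. Thus the algebra generated by $\Gamma\cup\calD$ is closed under transposition, and every $\calD$-invariant subspace is an orthogonal sum of irreducible ones. An invariant index set either contains a given irreducible index set or is disjoint from it. So, if $\calD$ is aligned, every $\calD$-invariant index set is a disjoint union of irreducible ones.

We assume throughout that the empty set is aligned, that is, $\Gamma$ is block diagonal with irreducible blocks up to a permutation. This holds in Table~\ref{table}. In general it is achieved by an orthogonal change of basis that depends only on $\Gamma$.

\begin{Proposition}\label{prop:size}
If $\calD$ is admissible, every $\calD$-irreducible subspace $\calU$ has dimension at most $2|\Gamma|$. For the structures in Table~\ref{table}, its dimension is at most the number in the last column.
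\end{Proposition}

\begin{proof}
Take a common eigenvector $v\in\calU+\imath\calU$ of $\calD$, and let $\calU_0$ be spanned by $\operatorname{Re}v$ and $\operatorname{Im}v$. It is invariant under $D$ and $D^T$ for each $D\in\calD$. Since $D\gamma$ equals $\pm\gamma D$ or $\pm\gamma D^T$, the subspace $\sum_\gamma\gamma\calU_0$ is $\calD$-invariant, so it equals $\calU$. This gives the general bound and the first row. For the group generated by $J$, the sum is $\calU_0+J\calU_0$.

In the pseudosymmetric case, $Dv=\lambda v$ implies $D\Sigma\bar v=\Sigma D^T\bar v=\lambda\Sigma\bar v$. The antilinear involution $v\mapsto\Sigma\bar v$ therefore preserves the common eigenspaces in $\calU+\imath\calU$. Choosing $v$ fixed by it gives $\Sigma\calU_0=\calU_0$. Finally, commuting normal complex symmetric matrices have commuting real symmetric real and imaginary parts. So they have a common real eigenvector in every nonzero invariant complex subspace that is closed under conjugation.
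\end{proof}

From now on, $s$ is a fixed upper bound for the dimensions of the irreducible subspaces of all admissible sets. The next proposition supplies the structured Jacobi rotations.

\begin{Proposition}\label{prop:align}
Let $\calD\subseteq\calD'$ be admissible, let $\calD$ be aligned, and let $W$ be a $\calD'$-invariant index set. There is an orthogonal matrix $Q$, equal to the identity outside $W\times W$ and commuting with $\Gamma\cup\calD$, such that $W$ is a union of $Q^T\calD'Q$-irreducible index sets.
\end{Proposition}

\begin{proof}
Write $\R^W$ as an orthogonal sum of $\calD'$-irreducible subspaces $\calU_a$, and each $\calU_a$ as an orthogonal sum of $\calD$-irreducible subspaces $\calU_{ab}$. The space $\R^W$ is also a sum of $\calD$-irreducible coordinate subspaces. By the Jordan--H\"older theorem, these can be labeled $\R^{W_{ab}}$ so that there are isomorphisms $\phi_{ab}\colon\R^{W_{ab}}\to\calU_{ab}$ commuting with $\Gamma\cup\calD$. The eigenspaces of $\phi_{ab}^T\phi_{ab}$ are $\calD$-invariant, so this operator is a scalar. We can thus take every $\phi_{ab}$ to be an isometry. Let $Q$ be their direct sum, extended by the identity. Then $Q^T\calU_a$ is the coordinate subspace with the index set $\bigcup_bW_{ab}$.
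\end{proof}

We take $Q=I$ whenever $W$ is already a union of $\calD'$-irreducible index sets. The proposition is used only for $|W|\leq2s$. An invariant subspace is reducible exactly when it carries a non-scalar symmetric operator commuting with the given matrices, and the eigenspaces of that operator split it. Hence $Q$ is found from linear systems and symmetric eigenproblems of bounded size.

\subsection{Projections and rounding}

Let $D\in\calV$ be normal, with eigenvalues $d_1,\ldots,d_n$. Denote by $\calP_D$ the orthogonal projection onto the matrices that commute with $D$. In an orthonormal basis of complex eigenvectors of $D$, it erases the entries $(i,j)$ with $d_i\neq d_j$. Its range is invariant under transposition and under the isometries $\theta_\gamma$. Hence $\calP_D$ commutes with these maps and preserves $\calV$.

For $r>0$, join two eigenvalues of $D$ if their distance is at most $r$. Let $f(d_i)$ be the mean of the eigenvalues in the connected component of $d_i$, and define the \emph{rounded matrix} $D^{[r]}=f(D)$. Since $f$ commutes with conjugation, $D^{[r]}$ is a real polynomial in $D$. If $\alpha(\gamma)=-1$ for some $\gamma$, then $D$ is similar to $-D$ and $f$ is odd. In all cases $\theta_\gamma(f(D))=f(\alpha(\gamma)D)=\alpha(\gamma)f(D)$, so $D^{[r]}\in\calV$. We have $|f(d_i)-d_i|\leq(n-1)r$, and
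\begin{equation}\label{eq:round}
\begin{gathered}
\|D-D^{[r]}\|\leq\sqrt n\,(n-1)r,\\
|d_i-d_j|>r\ \text{ if }f(d_i)\neq f(d_j),\qquad
|d_i-d_j|\leq2(n-1)r\ \text{ otherwise}.
\end{gathered}
\end{equation}

\section{The shifted Eberlein method}\label{sec:method}

A \emph{state} of the method consists of the current iterate $A\in\calV$, a normal matrix $D\in\calV$ called the \emph{shift}, and a partition of $\{1,\ldots,n\}$ into $\{D\}$-invariant sets with at most $s$ elements, called \emph{cells}. Block diagonal always means block diagonal with respect to the current cells. We set
$$E=A-D,\qquad\tau=\|E\|,\qquad m=10^5n^{5/2},\qquad\kappa=\frac{m+1}{2m}.$$
A \emph{cycle} is a pass through all pivot pairs $(p,q)$, $1\leq p<q\leq n$. The ordering is arbitrary, and it may change from one cycle to the next.

\subsection{Rotations and shears}

For a damping parameter $\rho\geq100\tau>0$, define
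\begin{equation}\label{eq:YL}
Y=[E,D^T]+\kappa C(E),\qquad\calL X=[D^T,[D,X]]+\rho^2X.
\end{equation}
In an orthonormal eigenbasis of $D$, the operator $\calL$ multiplies the entry $(i,j)$ by $|d_i-d_j|^2+\rho^2$. It is positive definite, it commutes with transposition, and
\begin{equation}\label{eq:form}
\langle X,\calL X\rangle=\|[D,X]\|^2+\rho^2\|X\|^2,\qquad X\in\C^{n\times n}.
\end{equation}

Given a pivot pair $(p,q)$, let $W$ be the union of the cells containing $p$ and $q$. The orthogonal projections $\Pi^\pm X=\frac12(X\pm X^T)_W$ commute with $\calL$, because $D$ is block diagonal. An \emph{elementary step} is the transformation
\begin{equation}\label{eq:step}
A\leftarrow e^{-X}Ae^X,\qquad X=\calL^{-1}\Pi^\pm Y.
\end{equation}
It leaves $D$ and the cells unchanged. The sign $-$ gives a \emph{rotation} and the sign $+$ gives a \emph{shear}. The \emph{gain} of the step is
\begin{equation}\label{eq:gain}
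g=m_\pm\langle X,\calL X\rangle=m_\pm\|\Pi^\pm\calL^{-1/2}Y\|^2,\qquad m_-=1,\quad m_+=m.
\end{equation}
By~\eqref{eq:brackets}, $Y\in\frg$ and $\calL\frg=\frg$. Thus $X\in\frg$ and $e^X\in\calG$. The matrix $X$ is determined by a linear system involving only $D_W$ and $Y_W$.

Let $Y^\pm=\frac12(Y\pm Y^T)$. Since $D$ is normal,
\begin{equation}\label{eq:CA}
C(A)=[E,D^T]+[E,D^T]^T+C(E)=2Y^+-\tfrac1mC(E).
\end{equation}
So, for a diagonal shift, the entry $(p,q)$ of the shear generator is that of $C(A)+C(E)/m$ divided by $2(d_p-d_q)^2+2\rho^2$. This has the form of Eberlein's shear parameter; compare~\cite[Section~2.2]{BP22}.

\subsection{Changing the shift}

The shift is changed in two ways. Let $\calS$ be the space of block diagonal matrices in which every block is a real polynomial in the corresponding block of $D$. A \emph{shift update} replaces $D$ by the orthogonal projection of $A$ onto $\calS$. The new shift is normal and commutes with the old one. It lies in $\calV$, because every $\theta_\gamma$ preserves $\calS$. Since $D\in\calS$, the update does not increase $\tau$.

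The second way uses the following procedure, denoted by $\textsc{Jacobi}(\calD,H,\eta)$. Here $\calD$ is admissible and aligned, the cells are $\calD$-invariant, and $H\in\calV$ is a symmetric or skew-symmetric matrix commuting with $\calD$. Let $\off(H)$ be the norm of the part of $H$ outside the diagonal blocks. We run through cycles and stop as soon as $\off(H)\leq\eta$. A pivot pair is skipped unless its set $W$ satisfies
\begin{equation}\label{eq:jthreshold}
\off^2(H_W)\geq\off^2(H)/n^2.
\end{equation}
In that case we take $Q$ from Proposition~\ref{prop:align} with $\calD'=\calD\cup\{H_W\}$. We replace $H$ and $A$ by $Q^THQ$ and $Q^TAQ$, and we replace the cells in $W$ by the irreducible index sets given by the proposition. The new cells are $\calD$-invariant and have at most $s$ elements. The matrices in $\calD$ do not change.

After such a transformation $H_W$ is block diagonal, so $\off^2(H)$ has decreased by the left-hand side of~\eqref{eq:jthreshold}. Some pair always satisfies~\eqref{eq:jthreshold}, so no cycle passes without a transformation. Hence the numbers of transformations and of cycles are at most
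\begin{equation}\label{eq:jcount}
1+2n^2\log\max\{1,\|H\|/\eta\}.
\end{equation}

In the next algorithm, $\tau$ keeps its initial value. Every orthogonal similarity is applied to $A$ and to all matrices introduced up to that point.

\begin{Algorithm}\label{agm:split}
\hrule\vspace{1ex}
\emph{Splitting}
\vspace{0.5ex}\hrule
\upshape
\begin{algorithmic}[1]
\State Set $r=\tau/(10n^{3/2})$, $\eta=\tau/(10^5n^3)$, and $D_0=D^{[100\tau]}$.
\State In every cell apply Proposition~\ref{prop:align} to $\emptyset\subseteq\{D_0\}$.
\State Write $F=\calP_{D_0}A-D_0$ as $F=B+Z$, where $B=B^T$ and $Z=-Z^T$.
\State Run $\textsc{Jacobi}(\{D_0\},B,\eta)$. Let $\widehat B$ be the block diagonal part of $B$.
\State Set $D_1=\widehat B^{[r]}$. In every cell apply Proposition~\ref{prop:align} to $\{D_0\}\subseteq\{D_0,D_1\}$.
\State Set $Z_1=\calP_{D_1}Z$ and run $\textsc{Jacobi}(\{D_0,D_1\},Z_1,\eta)$.
\State Let $D_2$ be the block diagonal part of $Z_1$. Set $D\leftarrow D_0+D_1+D_2$.
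\end{algorithmic}
\hrule
\end{Algorithm}

Apart from the orthogonal transformations, which lie in $\calG$, all matrices in Algorithm~\ref{agm:split} belong to $\calV$. The matrices $B$ and $Z$ commute with $D_0$. So do $\widehat B$, because $D_0$ is block diagonal, and $D_1$, which is a polynomial in $\widehat B$. Next, $Z_1$ is the sum of the matrices $PZP$ over the spectral projectors $P$ of $D_1$. It is skew-symmetric and commutes with $D_0$ and $D_1$, and the same holds for $D_2$. Thus all lines are well defined. The new shift is a sum of commuting normal block diagonal matrices, so the output is a state.

\subsection{The complete method}

The method proceeds in stages $j=0,1,2,\ldots$, with the tolerances
$$\sigma_j=2^{-j}\sqrt m\,\|A^{(0)}\|.$$
There are two kinds of cycles of elementary steps. In both, the rotation and then the shear are considered at each pivot pair, and all quantities are computed from the current state.
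\begin{itemize}
\item A \emph{full cycle} uses $\rho=100\sqrt{\tau(\tau+\|A^{(0)}\|)}$ and applies every step.
\item A \emph{$\sigma$-cycle} uses $\rho=100\tau$ and applies only the steps with $g\geq\sigma^2/(mn^2)$.
\end{itemize}
A state is \emph{$\sigma$-stationary} if a $\sigma$-cycle started from it applies no step.

\begin{Algorithm}\label{agm:main}
\hrule\vspace{1ex}
\emph{Shifted Eberlein method}
\vspace{0.5ex}\hrule
\upshape
\begin{algorithmic}
\State \textbf{Input:} $A=A^{(0)}\in\calV$
\State Set $D=0$ and take the $\emptyset$-irreducible index sets as the cells.
\For{$j=0,1,2,\ldots$}
\State Perform one full cycle and then a shift update.
\Loop
\State Perform $\sigma_j$-cycles until one of them applies no step.
\State If $\tau\leq\sigma_j$, end stage $j$. Otherwise, apply Algorithm~\ref{agm:split}.
\EndLoop
\EndFor
\end{algorithmic}
\hrule
\end{Algorithm}

If a state with $\tau=0$ occurs, the problem is solved. The method then stops, and all sequences are regarded as constant from there on. We denote by $T_0,T_1,\ldots$ the matrices $e^X$ and $Q$ in the order in which they are applied. Then~\eqref{process} holds, and we set $T^{(k)}=T_0T_1\cdots T_{k-1}$.

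\section{Global convergence of the shifted Eberlein method}\label{sec:cvg}

Let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of $A$. We need two known facts.
\begin{itemize}
\item[(i)] (Henrici~\cite{Hen62}) If $U^*AU=(t_{ij})$ is a complex Schur form, the \emph{departure from normality} $\delta\geq0$ is given by
$$\delta^2=\|A\|^2-\sum_i|\lambda_i|^2=\sum_{i<j}|t_{ij}|^2.$$
Thus $A$ is at distance $\delta$ from a complex normal matrix with the same eigenvalues.
\item[(ii)] (Hoffman and Wielandt~\cite{HW53}) The eigenvalues of two normal matrices can be ordered so that the Euclidean distance between the two lists does not exceed the Frobenius distance between the matrices. Together with (i), this gives an ordering such that
\begin{equation}\label{eq:HW}
\Big(\sum_i|\lambda_i-d_i|^2\Big)^{1/2}\leq\tau+\delta.
\end{equation}
\end{itemize}

The progress of the method is measured by
\begin{equation}\label{eq:Phi}
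\Phi=\tau^2+\frac{m-1}{2}\,\delta^2.
\end{equation}

\begin{Proposition}\label{prop:step}
An elementary step satisfies $\|X\|\leq0.0102$ and decreases $\Phi$ by at least $g/2$.
\end{Proposition}

\begin{proof}
Let $u\geq0$ be defined by $u^2=\langle X,\calL X\rangle=\langle X,Y\rangle$, so that $g=m_\pm u^2$. By~\eqref{eq:form}, $\|[D,X]\|\leq u$ and $\|X\|\leq u/\rho$. Since $\kappa\leq1$,
$$u^2=-\langle[D,X],E\rangle+\kappa\langle X,C(E)\rangle\leq\tau u+2\tau^2u/\rho\leq1.02\,\tau u.$$
Hence $u\leq1.02\,\tau$ and $\|X\|\leq0.0102$. Also, $\|[A,X]\|\leq u+2\tau u/\rho\leq1.02\,u$.

For $0\leq t\leq1$, put $A_t=e^{-tX}Ae^{tX}$, and let $\Phi(t)$ be the corresponding value of~\eqref{eq:Phi}. The eigenvalues of $A_t$ do not depend on $t$. Therefore
\begin{align*}
\Phi'(0)&=2\langle[A,X],E\rangle+(m-1)\langle[A,X],A\rangle\\
&=-2\Big\langle X,\,[E,D^T]+C(E)+\frac{m-1}{2}C(A)\Big\rangle.
\end{align*}
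If $X$ is skew-symmetric, this equals $-2\langle X,Y\rangle$. If $X$ is symmetric, it equals $-2m\langle X,Y\rangle$ by~\eqref{eq:CA}. In both cases $\Phi'(0)=-2g$.

From $A_t'=[A_t,X]=e^{-tX}[A,X]e^{tX}$ and $A_t''=[A_t',X]$ we obtain
$$\|A_t'\|\leq1.05\,u,\qquad\|A_t''\|\leq2.1\,u^2/\rho,\qquad\|A_t-D\|\leq\tau+1.05\,u\leq2.1\,\tau.$$
It follows that
$$\frac{d^2}{dt^2}\|A_t-D\|^2=2\|A_t'\|^2+2\langle A_t'',A_t-D\rangle\leq3u^2.$$
For a rotation, $\|A_t\|$ is constant. For a shear, the map $[\,\cdot\,,X]$ is self-adjoint, so the second derivative of $\|A_t\|^2$ is $4\|A_t'\|^2\leq6u^2$. Thus $\Phi''(t)\leq3g$ in both cases, and $\Phi(1)\leq\Phi(0)-2g+\frac32g$.
\end{proof}

The next proposition is a weighted form of Henrici's bound for $\delta$ in terms of $\|C(A)\|$, and its proof uses the same weights on the Schur form as~\cite{Hen62}. The point is that $\|A\|$ does not enter the estimate.

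\begin{Proposition}\label{prop:departure}
Let $\rho=100\tau$ and $\nu=\|\calL^{-1/2}C(A)\|$. Then
\begin{equation}\label{eq:departure}
\delta^2\leq n\nu^2+60n^{3/2}\tau\nu\leq130n^{3/2}\tau^2.
\end{equation}
\end{Proposition}

\begin{proof}
Let $U^*AU=(t_{ij})$ be a Schur form, and let $H=U\diag(h_1,\ldots,h_n)U^*$ with $h_j=j-\frac{n+1}{2}$. Then $\|H\|^2\leq n^3/12$, and $U^*[A,H]U$ has the entries $(j-i)t_{ij}$. Set
$$\mu=-\langle C(A),H\rangle=\langle A,[A,H]\rangle=\sum_{i<j}(j-i)|t_{ij}|^2.$$
We have $\delta^2\leq\mu$ and $\|[A,H]\|^2\leq n\mu$. By the Cauchy--Schwarz inequality and~\eqref{eq:form},
\begin{align*}
\mu&\leq\nu\big(\|[D,H]\|+\rho\|H\|\big)\leq\nu\big(\|[A,H]\|+102\,\tau\|H\|\big)\\
&\leq\nu\sqrt{n\mu}+30n^{3/2}\tau\nu\leq\tfrac12\mu+\tfrac12n\nu^2+30n^{3/2}\tau\nu.
\end{align*}
This proves the first inequality. In an eigenbasis of $D$ one sees that $\|\calL^{-1/2}[E,D^T]\|\leq\tau$. So~\eqref{eq:CA} gives $\nu\leq2\tau+2\tau^2/\rho=2.02\,\tau$, and the second inequality follows.
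\end{proof}

\begin{Proposition}\label{prop:stationary}
Consider a $\sigma$-stationary state, and let $\rho=100\tau$ and $\omega=\max\{\sigma,\tau\}$. Then
\begin{equation}\label{eq:stationary}
\|\calL^{-1/2}Y\|\leq\frac{1.01\,\omega}{\sqrt m},\qquad\nu\leq\frac{3\omega}{m},\qquad\delta\leq\omega,\qquad\Phi\leq92n^{3/2}\omega^2.
\end{equation}
\end{Proposition}

\begin{proof}
There are fewer than $n^2$ pivot pairs, and the corresponding sets $W\times W$ cover all matrix positions. Every gain~\eqref{eq:gain} is smaller than $\sigma^2/(mn^2)$. Summing over the pivot pairs, we get
$$\|\calL^{-1/2}Y^-\|^2\leq\sigma^2/m,\qquad\|\calL^{-1/2}Y^+\|^2\leq\sigma^2/m^2.$$
This gives the first bound. By~\eqref{eq:CA}, $\nu\leq(2\sigma+0.02\,\tau)/m\leq3\omega/m$. Proposition~\ref{prop:departure} now yields
$$\delta^2\leq\frac{9n\omega^2}{m^2}+\frac{180n^{3/2}\omega^2}{m}\leq\frac{181n^{3/2}}{m}\,\omega^2,$$
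which implies the last two bounds.
\end{proof}

We now show that the splitting succeeds whenever the elementary steps have stalled.

\begin{Proposition}\label{prop:split}
Suppose that Algorithm~\ref{agm:split} is applied to a $\sigma$-stationary state with $\tau>\sigma$. Then the new state satisfies $\|A-D\|\leq\tau/4$, and $\Phi$ decreases by at least $\sigma^2/2$. The algorithm uses $O(n^2\log n)$ transformations and cycles, with an absolute constant.
\end{Proposition}

\begin{proof}
The bounds~\eqref{eq:stationary} hold with $\omega=\tau$. The orthogonal similarities in the algorithm do not change the norms estimated below. Until the last display, $D$ is the old shift. Let $\rho=100\tau$, $\calP=\calP_{D_0}$, and $\calP^\perp=I-\calP$. These projections commute with $\calL$ and with $[\,\cdot\,,D^T]$.

First we estimate $E_1=\calP^\perp A=\calP^\perp E$. Since $C(\calP E)$ commutes with $D_0$,
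\begin{equation}\label{eq:PY}
\calP^\perp Y=[E_1,D^T]+\kappa\calP^\perp\big(C(E)-C(\calP E)\big).
\end{equation}
By~\eqref{eq:basic}, the last term has norm at most $4\tau\|E_1\|$. By~\eqref{eq:round}, in an eigenbasis of $D$ the matrix $E_1$ is supported on positions with $|d_i-d_j|>\rho$. Hence $\|\calL^{-1/2}[E_1,D^T]\|\geq\|E_1\|/\sqrt2$. Applying $\calL^{-1/2}$ to~\eqref{eq:PY}, we find
\begin{equation}\label{eq:E1}
\Big(\frac1{\sqrt2}-0.04\Big)\|E_1\|\leq\frac{1.01\,\tau}{\sqrt m},\qquad\text{so}\qquad\|E_1\|\leq\frac{2\tau}{\sqrt m}.
\end{equation}

Next we show that $B$ and $Z$ almost commute. The normal matrix $D_0$ commutes with $F$ and $F^T$, so $C(F)=C(\calP A)$. Expand $C(A)=C(\calP A+E_1)$. The mixed terms are annihilated by $\calP$, and therefore
$$C(F)=\calP C(A)-\calP C(E_1).$$
By~\eqref{eq:round}, the norm of $\calL^{1/2}$ on the range of $\calP$ is at most $2n\rho$. Since $C(F)=2[Z,B]$,
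$$2\|[B,Z]\|\leq2n\rho\nu+2\|E_1\|^2\leq\frac{(600n+8)\tau^2}{m}\leq\frac{610\,\tau^2}{10^5n^{3/2}}.$$
Moreover,
\begin{equation}\label{eq:F}
\|F\|\leq\|A-D_0\|\leq\tau+100\sqrt n\,(n-1)\tau\leq100n^{3/2}\tau.
\end{equation}

After line~4 we have $\|B-\widehat B\|\leq\eta$, and thus
$$\|[\widehat B,Z]\|\leq\|[B,Z]\|+2\eta\|F\|\leq\frac{505\,\tau^2}{10^5n^{3/2}}.$$
Now apply~\eqref{eq:round} to $\widehat B$. It gives $\|\widehat B-D_1\|\leq\tau/10$. It also shows that, in an eigenbasis of $\widehat B$, the entries of $Z$ erased by $\calP_{D_1}$ belong to eigenvalues of $\widehat B$ more than $r$ apart. Hence
$$\|Z-Z_1\|\leq\|[\widehat B,Z]\|/r\leq\tau/10.$$
After line~7 we have $\|Z_1-D_2\|\leq\eta$. Since $A=D_0+B+Z+E_1$,
\begin{align*}
\|A-(D_0+D_1+D_2)\|&\leq\|E_1\|+\|B-D_1\|+\|Z-D_2\|\\
&\leq\frac{2\tau}{\sqrt m}+2\eta+\frac{\tau}{5}\leq\frac\tau4.
\end{align*}

Orthogonal similarities preserve $\delta$, so $\Phi$ decreases by at least $\frac{15}{16}\tau^2\geq\sigma^2/2$. Lines~2 and~5 use at most $2n$ transformations together. The remaining count follows from~\eqref{eq:jcount} and~\eqref{eq:F}.
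\end{proof}

These propositions give the global bound.

\begin{Theorem}\label{tm:global}
Let $A^{(0)}\in\calV$ be arbitrary, and let Algorithm~\ref{agm:main} be run in exact arithmetic under any cyclic pivot strategy. Then the following holds, with absolute constants.
\begin{itemize}
\item[(i)] Every $T_k$ belongs to $\calG$, differs from the identity only in a principal submatrix of order at most $2s$, and satisfies $\cond(T_k)<1.03$. All iterates belong to $\calV$.
\item[(ii)] Every stage ends after $O(n^6)$ transformations and $O(n^6)$ cycles.
\item[(iii)] At the end of stage $j$, the iterate $A^{(k)}$ and the normal block diagonal shift $D$ satisfy
$$\|A^{(k)}-D\|\leq\sigma_j,\qquad\Big(\sum_i|\lambda_i-d_i|^2\Big)^{1/2}\leq2\sigma_j,$$
for a suitable ordering of the eigenvalues.
\end{itemize}
In particular, for $0<\varepsilon<1$, a state in which both errors in \textup{(iii)} are at most $\varepsilon\|A^{(0)}\|$ is reached after $O(n^6\log(n/\varepsilon))$ transformations.
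\end{Theorem}

\begin{proof}
\begin{itemize}
\item[(i)] The matrices $Q$ are orthogonal, and $\cond(e^X)\leq e^{0.0204}<1.03$ by Proposition~\ref{prop:step}. The other claims were verified in Section~\ref{sec:method}.

\item[(ii)] Elementary steps, shift updates and splittings do not increase $\Phi$. We prove by induction that stage $j$ starts with
\begin{equation}\label{eq:start}
\Phi\leq368n^{3/2}\sigma_j^2.
\end{equation}
Initially $\Phi\leq m\|A^{(0)}\|^2=\sigma_0^2$. Assume~\eqref{eq:start}. Each step applied in a $\sigma_j$-cycle decreases $\Phi$ by at least $\sigma_j^2/(2mn^2)$, and each splitting decreases it by at least $\sigma_j^2/2$. Since $\Phi\geq0$, the stage contains at most $736mn^{7/2}=O(n^6)$ such steps and at most $736n^{3/2}$ splittings. A $\sigma_j$-cycle that applies no step is followed by a splitting or by the end of the stage. Together with Proposition~\ref{prop:split}, this gives the stated counts.

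The stage ends in a $\sigma_j$-stationary state with $\tau\leq\sigma_j$. By Proposition~\ref{prop:stationary}, $\Phi\leq92n^{3/2}\sigma_j^2$ there. This is~\eqref{eq:start} for $j+1$.

\item[(iii)] In the final state of the stage, $\tau\leq\sigma_j$ and $\delta\leq\sigma_j$ by Proposition~\ref{prop:stationary}. It remains to use~\eqref{eq:HW}.\qedhere
\end{itemize}
\end{proof}

\section{Asymptotic convergence}\label{sec:asym}

The method is invariant under positive scaling of the input, so in this section we assume $\|A^{(0)}\|=1$. Let $\zeta$ be the minimum of $1$ and the distances between distinct eigenvalues of $A^{(0)}$. We write $O_*(t)$ for a number or a matrix of norm at most $(n/\zeta)^ct$, where $c$ is an absolute constant. By~\eqref{eq:departure},
\begin{equation}\label{eq:equiv}
\delta=O_*(\tau),\qquad\tau^2\leq\Phi=O_*(\tau^2).
\end{equation}
A state is called \emph{late} if $\Phi\leq(\zeta/n)^{c_0}$, where the absolute constant $c_0$ is large enough for the estimates below. By~\eqref{eq:start}, all states are late after $O(\log(n/\zeta))$ stages.

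In a late state $\tau+\delta\leq2\sqrt\Phi<\zeta/400$. Let $\Lambda$ be obtained from $D$ by replacing each eigenvalue with the nearest eigenvalue of $A$. Then $\Lambda$ is a real polynomial in $D$. By~\eqref{eq:HW}, it has the same eigenvalues as $A$, with the same algebraic multiplicities, and
\begin{equation}\label{eq:Lambda}
\|D-\Lambda\|\leq\tau+\delta,\qquad\|A-\Lambda\|\leq2\tau+\delta\leq3\sqrt\Phi.
\end{equation}
In this section we put
$$\calP=\calP_\Lambda,\qquad\calP^\perp=I-\calP,\qquad E_1=\calP^\perp A=\calP^\perp E,\qquad x=\|E_1\|\leq\tau.$$
Thus $x$ measures the coupling between different eigenvalues.

In a full cycle $\rho^2$ is proportional to the residual, as in the Levenberg--Marquardt method of~\cite{FY05}. This keeps the steps within a multiple eigenvalue small. The rank argument in part (iii) below is due to Wilkinson~\cite{Wil68}.

\begin{Proposition}\label{prop:late}
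Consider a late state with the values $\tau$ and $x$.
\begin{itemize}
\item[(i)] After one elementary step, the new value of $x$ is $O_*(x)$.
\item[(ii)] In a full cycle started from this state, all generators $X$ are $O_*(\tau)$. After the cycle, the new value of $x$ is $O_*(\tau x)$.
\item[(iii)] If $A$ is diagonalizable, then after the full cycle and the shift update the new value of $\tau$ is $O_*(\tau^2)$.
\end{itemize}
\end{Proposition}

\begin{proof}
Elementary steps do not change $D$ or $\Lambda$. The projection $\calP$ commutes with $\calL$, $[D,\,\cdot\,]$ and $[D^T,\,\cdot\,]$. It also commutes with $\Pi^\pm$, because $\Lambda$ is normal and block diagonal. On the range of $\calP^\perp$, the inverses of $[D,\,\cdot\,]$ and $\calL$ have norms at most $2/\zeta$ and $4/\zeta^2$. Let $K$ be the matrix in that range with $[K,D]=E_1$. Then $K=O_*(x)$ and $x=O_*(\|K\|)$. The identity~\eqref{eq:PY} holds for the present projection as well, and it gives
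\begin{equation}\label{eq:PYlate}
\calP^\perp Y=[D^T,[D,K]]+O_*(\tau x).
\end{equation}

\begin{itemize}
\item[(i)] By~\eqref{eq:step} and~\eqref{eq:PYlate}, $\calP^\perp X=O_*(x)$. Write
$$e^{-X}Ae^X=A+[D,X]+R(E,X).$$
The power series of $R$ contains only terms of total degree at least two in $E$ and $X$. Put $t=\max\{\tau,\|X\|\}\leq1$. On pairs of matrices of norm at most $t$, the map $R$ has a Lipschitz constant $O_*(t)$. The matrix $R(\calP E,\calP X)$ commutes with $\Lambda$, so $\calP^\perp R(E,X)=O_*(tx)$. Hence the new value of $E_1$ is
\begin{equation}\label{eq:E1new}
E_1+[D,\calP^\perp X]+O_*(tx),
\end{equation}
which is $O_*(x)$.

\item[(ii)] Consider one step of the full cycle, with $\Pi=\Pi^\pm$ and with the current values of $\tau$ and $x$. We have $\tau\leq\rho^2=O_*(\tau)$. So~\eqref{eq:PYlate} reads $\calP^\perp Y=\calL K+O_*(\tau x)$, and
$$\calP^\perp X=\Pi K+O_*(\tau x).$$
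Further, $\calP Y=[\calP E,(D-\Lambda)^T]+\kappa\calP C(E)=O_*(\tau^2)$ by~\eqref{eq:equiv} and~\eqref{eq:Lambda}. Therefore $\calP X=O_*(\tau^2/\rho^2)=O_*(\tau)$, and so $X=O_*(\tau)$. By~\eqref{eq:E1new}, the step replaces $K$ with
\begin{equation}\label{eq:K}
(I-\Pi)K+O_*(\tau\|K\|).
\end{equation}

Now let $\tau$, $x$, $K$ denote the values at the start of the cycle. Since $\Phi$ does not increase, \eqref{eq:equiv} shows that all residuals during the cycle are $O_*(\tau)$. There are fewer than $n^2$ steps and the state is late, so by~\eqref{eq:K} the norm of $K$ grows at most by the factor $(1+O_*(\tau))^{n^2}\leq2$. The operators $I-\Pi$ are commuting orthogonal projections. Their product over a cycle is zero, because the sets $W\times W$ cover all positions and both signs occur. Only the error terms in~\eqref{eq:K} remain, and their total is $O_*(\tau x)$.

\item[(iii)] Let $A'$ be the iterate after the cycle, and let $\lambda$ be one of its eigenvalues. In an orthonormal eigenbasis of $\Lambda$, partition $A'$ into four blocks so that $A'_{11}$ corresponds to the eigenspace of $\lambda$. By~\eqref{eq:Lambda}, $\|(A'_{22}-\lambda I)^{-1}\|_2\leq2/\zeta$, and $A'_{12}$ and $A'_{21}$ are $O_*(\tau)$. Since $A'$ is diagonalizable, the rank of $A'-\lambda I$ equals the order of $A'_{22}$. The Schur complement must then vanish,
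$$A'_{11}-\lambda I=A'_{12}(A'_{22}-\lambda I)^{-1}A'_{21}=O_*(\tau^2).$$
If $\lambda$ is the only eigenvalue, the right-hand side is understood to be zero. Thus $\calP A'-\Lambda=O_*(\tau^2)$, and (ii) gives $A'-\Lambda=O_*(\tau^2)$. As $\Lambda\in\calS$, the updated shift is at least as close to $A'$ as $\Lambda$ is.\qedhere
\end{itemize}
\end{proof}

\begin{Theorem}\label{tm:limit}
Under the assumptions of Theorem~\ref{tm:global}, with $\|A^{(0)}\|=1$, the following holds.
\begin{itemize}
\item[(i)] The sequence $(A^{(k)},k\geq0)$ converges to a normal matrix $\Lambda\in\calV$ with the same eigenvalues as $A^{(0)}$. Up to a permutation, $\Lambda$ is a direct sum of blocks of order at most $s$.
\item[(ii)] For an eigenvalue $\lambda$, let $P_\lambda\in\C^{n\times n}$ be the corresponding spectral projector of $\Lambda$. Then $T^{(k)}P_\lambda(T^{(k)})^{-1}$ converges to the spectral projector of $A^{(0)}$ onto the generalized eigenspace of $\lambda$.
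\item[(iii)] Suppose that $A^{(0)}$ is diagonalizable. After $O(\log(n/\zeta))$ stages, the only transformations in a stage are those of its full cycle, and the residuals $\tau_j$ at the ends of the stages satisfy
$$\tau_{j+1}\leq(n/\zeta)^c\,\tau_j^2.$$
For $0<\varepsilon<1$, a residual at most $\varepsilon$ is reached after
$$O\big(n^6\log(n/\zeta)+n^2\log\log(4/\varepsilon)\big)$$
transformations. All constants are absolute. Moreover, $T^{(k)}$ converges to a matrix $T\in\calG$, and $T^{-1}A^{(0)}T=\Lambda$.
\end{itemize}
\end{Theorem}

\begin{proof}
\begin{itemize}
\item[(i)] We show that the matrix $\Lambda$ attached to the late states changes at most once. If a new shift commutes with $\Lambda$ and its distance from $\Lambda$ is less than $\zeta/2$, then simultaneous diagonalization shows that it defines the same $\Lambda$. This applies to a shift update. Indeed, $\Lambda\in\calS$, so the new shift commutes with $\Lambda$ and lies within $\|A-\Lambda\|$ of it.

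Consider a splitting in a late state. By Proposition~\ref{prop:stationary}, $\delta\leq\tau$, so every eigenvalue of $D$ is within $2\tau$ of an eigenvalue of $A$. Two eigenvalues of $D$ are at most $4\tau$ apart if they approximate the same eigenvalue of $A$. Otherwise they are more than $\zeta/2>100\tau$ apart. Hence $D_0$ and $\Lambda$ have the same eigenspaces. Transform $\Lambda$ along with the other matrices. Line~2 of Algorithm~\ref{agm:split} makes $\{\Lambda\}$ aligned, and it does nothing if $\{\Lambda\}$ is already aligned. All later transformations of the splitting commute with $D_0$, and thus with $\Lambda$. The new shift commutes with $\Lambda$, and by Proposition~\ref{prop:split} and~\eqref{eq:Lambda} it lies within $\tau/4+3\tau<\zeta/2$ of $\Lambda$.

Consequently, $\Lambda$ can change only in line~2 of the first late splitting. Once it is fixed, the transformations in the splittings preserve $\|A^{(k)}-\Lambda\|$. Since $\Phi\to0$, the bound~\eqref{eq:Lambda} gives $A^{(k)}\to\Lambda$. The limit belongs to the closed set $\calV$, and it is a polynomial in a normal block diagonal shift.

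\item[(ii)] Consider the stages after $\Lambda$ has become fixed. Shift updates and splittings then leave $x$ unchanged. Let $x_j$ be its value at the end of stage $j$. The number of steps in a stage is bounded independently of $j$. By Proposition~\ref{prop:late}, there is a constant $M$, independent of $j$, such that $x\leq Mx_j$ throughout stage $j+1$ and
$$x_{j+1}\leq M\tau_jx_j\leq M\sqrt m\,2^{-j}x_j.$$
So $x\leq M_1^j2^{-j^2/2}$ throughout stage $j$, for some $M_1$ and all large $j$. By Theorem~\ref{tm:global}, $\cond(T^{(k)})\leq M_2^j$ in the same stage, for some $M_2$. Hence $x\cond(T^{(k)})\to0$.

Both $A^{(k)}$ and $\calP A^{(k)}$ tend to $\Lambda$, so their resolvents on the circle $|z-\lambda|=\zeta/2$ are uniformly bounded for large $k$. The Riesz projector of $\calP A^{(k)}$ for this circle is exactly $P_\lambda$. By the resolvent identity, the Riesz projector $P_\lambda^{(k)}$ of $A^{(k)}$ satisfies $P_\lambda^{(k)}-P_\lambda=O_*(x)$. The matrix $T^{(k)}P_\lambda^{(k)}(T^{(k)})^{-1}$ is the spectral projector of $A^{(0)}$, and the assertion follows.

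\item[(iii)] Let $\Phi_j$ be the value of $\Phi$ at the end of stage $j$, and let $\widetilde\Phi_j$ be its value after the shift update in that stage. By Proposition~\ref{prop:late} and~\eqref{eq:equiv}, there is a number $1\leq M=O_*(1)$ such that, in the late stages,
$$\Phi_{j+1}\leq\widetilde\Phi_{j+1}\leq M\Phi_j^2.$$
By~\eqref{eq:start}, some stage $j_1=O(\log(n/\zeta))$ ends in a late state with $M\Phi_{j_1}\leq\frac12$. Therefore
\begin{equation}\label{eq:double}
\widetilde\Phi_{j_1+i}\leq2^{-2^i},\qquad i\geq1.
\end{equation}
It follows that there is $j_2=O(\log(n/\zeta))$ such that
$$\widetilde\Phi_j<\frac{4^{-j}}{2n^2}=\frac{\sigma_j^2}{2mn^2},\qquad j\geq j_2.$$
In such a stage no step of a $\sigma_j$-cycle is applied, since it would make $\Phi$ negative. Also $\tau\leq\sigma_j$, so there is no splitting. The quadratic estimate is now part (iii) of Proposition~\ref{prop:late}. The count follows from Theorem~\ref{tm:global} and~\eqref{eq:double}, because a full cycle has fewer than $n^2$ steps.

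Finally, part (ii) of Proposition~\ref{prop:late} shows that the norms of the generators $X$ have a finite sum. Hence $T^{(k)}$ and $(T^{(k)})^{-1}$ converge. The relations defining $\calG$ and the identity $(T^{(k)})^{-1}A^{(0)}T^{(k)}=A^{(k)}$ pass to the limit.\qedhere
\end{itemize}
\end{proof}

\section{Examples and remarks}\label{sec:examples}

For the structures in Table~\ref{table}, Theorems~\ref{tm:global} and~\ref{tm:limit} give the following. Block forms are understood up to a permutation.
\begin{itemize}
\item[(i)] Every real matrix is driven to a direct sum of normal blocks of order one and two by real transformations acting on at most four indices. Any number of eigenvalues may share their real or imaginary parts.
\item[(ii)] A real symmetric pencil $H-\lambda\Sigma$ corresponds to the pseudosymmetric matrix $A=\Sigma H$. The method acts on the pencil by congruences that fix $\Sigma$, and $(T^{(k)})^THT^{(k)}=\Sigma A^{(k)}$ converges to a direct sum of blocks of order one and two. The pencil need not be definite.
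\item[(iii)] Every real Hamiltonian or skew-Hamiltonian matrix is driven to a direct sum of blocks of order at most four by real symplectic transformations. Purely imaginary eigenvalues are allowed, with any Jordan structure. For a Hamiltonian matrix without such eigenvalues, summing the limits in Theorem~\ref{tm:limit}(ii) over $\operatorname{Re}\lambda<0$ gives the spectral projector onto the stable invariant subspace.
\item[(iv)] Every complex symmetric matrix is driven to a diagonal matrix by complex orthogonal transformations acting on at most two complex coordinates.
\end{itemize}

For defective matrices the dependence on $\varepsilon$ in Theorem~\ref{tm:global} cannot be improved in general, as long as the individual transformations are well conditioned. Indeed, let $A\neq0$ be nilpotent, and let $T$ be a product of $k$ matrices with condition numbers at most two. The departure from normality of $T^{-1}AT$ equals its norm, which is at least $2^{-k}\|A\|$. The proof of Proposition~\ref{prop:departure} applies to every real normal $D$, so
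$$\|T^{-1}AT-D\|\geq\frac{2^{-k}\|A\|}{12n^{3/4}}.$$

We do not claim that the exponent of $n$ is optimal. For a group $\Gamma$ of bounded order, a cycle requires $O(n^3)$ arithmetic operations and $O(n^2)$ subproblems of bounded order. The total work is therefore polynomial in $n$ and $\log(1/\varepsilon)$, but the bound is far above the cost of unstructured eigensolvers. The constants were chosen to keep the proofs short, and the method has not been tested numerically. Rounding errors are not analyzed. Although every $T_k$ is well conditioned, $\cond(T^{(k)})$ necessarily tends to infinity when $A^{(0)}$ is defective.

\end{document}
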